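\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\numberwithin{equation}{section}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title[One neuron can learn any univariate function]{A network with only one hidden neuron can learn any continuous univariate function by stochastic gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For a suitable sigmoidal activation function, a network with one hidden neuron approximates every continuous function on an interval. In this paper, we ask whether such a network can also be trained. We construct a smooth sigmoidal function, uniformly close to any given continuous sigmoid with values in $[0,1]$, for which ordinary stochastic gradient descent with a constant step size learns every continuous function. Outside an event of prescribed small probability, the uniform error tends to zero in probability, at a polynomial rate for H\"older targets. We also show that, whatever the activation function, gradient flow on one neuron learns only a finite-parameter family of functions, and every deterministic continuous training rule fails for a generic target.
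\end{abstract}
\maketitle

\section{Introduction}

A neural network is useful when some choice of its parameters approximates the target function and a training procedure finds such a choice. The first property is known to hold for very small networks. Our aim is to prove that the smallest of them, a network with a single hidden neuron, can have the second property too.

On the unit interval, a network with one hidden neuron of unit weight computes the function
\begin{equation} \label{eq:neuron}
N_p(t) = c_0 + c_1 \sigma(t - \theta), \qquad p = (c_0, c_1, \theta) \in \mathbb{R}^3.
\end{equation}
Here $\theta$ is the \emph{threshold} and $\sigma$ is the \emph{activation function}. The latter is called \emph{sigmoidal} if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. The standard way to fit a network to a function $f$ is \emph{stochastic gradient descent} (SGD). One draws random points $t_0, t_1, \ldots$ and, with a step size $\eta > 0$, puts
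\begin{equation} \label{eq:sgd}
p(k+1) = p(k) - \eta \, \nabla_p \tfrac12 \bigl( f(t_k) - N_p(t_k) \bigr)^2 \Big|_{p = p(k)}.
\end{equation}

The classical density theorems of Cybenko \cite{Cybenko} and of Leshno, Lin, Pinkus and Schocken \cite{Leshno} let the number of neurons grow with the accuracy. Maiorov and Pinkus \cite{Maiorov} found an activation function for which a network of fixed size with two hidden layers is enough. Guliyev and Ismailov \cite{GI} constructed a smooth, almost monotone sigmoidal $\sigma$ for which the functions (\ref{eq:neuron}) are already dense in $C[0,1]$. Their idea, which is our starting point, is to store a dense family of shapes along the graph of $\sigma$. Yarotsky \cite{Yarotsky1} and Zhang, Shen and Yang \cite{Zhang} obtained networks of fixed size with elementary activation functions. Cheng, Wang and Wang \cite{Cheng} showed that, for $d \ge 2$ variables and locally integrable activation functions, the least possible number of hidden neurons is $d+1$. In these theorems the parameters are not produced by training, and the optimization of such networks is listed as an open problem by Li, Yang and Zhang \cite{Li}.

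The power of gradient methods has been studied for other models. Abbe and Sandon \cite{AbbeSandon} proved that SGD on a suitable network emulates any polynomial time learning algorithm. Abbe, Kamath, Malach, Sandon and Srebro \cite{Abbe} extended this to mini-batches, and Welper \cite{Welper} gave a related result for gradient descent. The size of these networks grows with the resources of the emulated algorithm. The closest result with a fixed number of parameters that we know of is due to Yarotsky \cite{Yarotsky2}. Given a probability measure on a finite-dimensional space of targets, he constructs a smooth model with two parameters for which gradient flow learns all targets outside a set of small measure. This model is not a neural network, and it depends on the space and on the measure.

We ask the following question: can $\sigma$ be chosen so that the iteration (\ref{eq:sgd}) itself finds the three numbers $c_0$, $c_1$ and $\theta$, for every continuous $f$? The neuron (\ref{eq:neuron}) is much more rigid than a freely designed model. The input and the threshold reach $\sigma$ only through their difference, every move of the threshold shifts the output, and the updates of $c_0$ and $c_1$ cannot be switched off. We prove that this rigidity defeats gradient flow, and all deterministic continuous training rules, for every activation function. For SGD, however, the answer is affirmative. One smooth function, which may be taken arbitrarily close to the logistic function, serves all continuous targets and a whole interval of step sizes.

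\section{The theoretical results}

We write $\|\cdot\|$ and $\|\cdot\|_2$ for the uniform and $L^2$ norms on $[0,1]$, $\omega_f$ for the modulus of continuity of $f$, and $|E|$ for the Lebesgue measure of a set $E$. In (\ref{eq:sgd}) we always start from $c_0 = 0$, $c_1 = 1$ and a random threshold. This threshold and the points $t_0, t_1, \ldots$ are independent and uniformly distributed on $[0,1]$.

Our main result is the following.

\begin{theorem} \label{thm:main}
Let $S \colon \mathbb{R} \to [0,1]$ be continuous and sigmoidal, and let $\lambda, \delta, \eta_0 \in (0, 1/2)$. There exists a $C^\infty$ sigmoidal function $\sigma \colon \mathbb{R} \to [0,1]$, with $|\sigma - S| \le \lambda$ on $\mathbb{R}$, which has the following property. For every $f \in C[0,1]$ and every $\eta \in [\eta_0, 1/2]$ there is an event $G$ with $\PP(G) \ge 1 - \delta$ such that the iterates (\ref{eq:sgd}) satisfy
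\begin{equation} \label{eq:main}
\EE \Bigl[ \min \{ 1, \| f - N_{p(k)} \| \} \, 1_G \Bigr] \le C \bigl( \omega_f(k^{-1/50}) + k^{-1/100} \bigr), \qquad k = 1, 2, \ldots.
\end{equation}
The constant $C$ does not depend on $k$ or $\eta$, and depends on $f$ only through an upper bound for $\|f\|$.
\end{theorem}

In particular, for every continuous $f$ and every $\varepsilon \in (0,1)$,
$$\limsup_{k \to \infty} \PP \bigl( \| f - N_{p(k)} \| > \varepsilon \bigr) \le \delta.$$
If $f$ is Lipschitz continuous, this probability is at most $2\delta$ for all $k \ge C' \varepsilon^{-100}$, with $C'$ independent of $\varepsilon$. If $S$ is the logistic function, then $\sigma$ is $\lambda$-strictly increasing on $\mathbb{R}$ in the sense of \cite{GI}. Any other interval is reduced to $[0,1]$ by a linear change of the input.

Theorem \ref{thm:main} is proved in Sections 3 and 4. First we show that both the jumps and the randomness of SGD are essential.

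\begin{theorem} \label{thm:neg}
Let $\sigma \colon \mathbb{R} \to \mathbb{R}$ be any continuous function.
\begin{enumerate}
\item[(a)] Let $f \in C[0,1]$. Suppose that $\| f - N_{p_k} \|_2 \to 0$ for a sequence $p_k$ whose thresholds satisfy $\theta_{k+1} - \theta_k \to 0$. Then $f$ has the form (\ref{eq:neuron}), or $f(t) = \alpha + \beta t$, or $f(t) = \alpha + \beta e^{\gamma t}$.
\item[(b)] Let $p_k \colon C[0,1] \to \mathbb{R}^3$ be any sequence of continuous maps. Then the set of $f$ for which $\| f - N_{p_k(f)} \|_2 \to 0$ is meagre in $C[0,1]$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use one observation. If the neurons $N$ and $\widetilde N$ have thresholds $\theta$ and $\theta + h$, then $1$, $N(t)$ and $\widetilde N(t+h)$ are linearly dependent, since they lie in the span of $1$ and $\sigma(t - \theta)$. Linear dependence on an interval is preserved by $L^2$ limits.

(a) We may assume that $f$ is not constant. Suppose that a subsequence of $\theta_k$ converges to some $\theta$. If $\sigma(t - \theta)$ were constant on $[0,1]$, the corresponding neurons would eventually be constant on each compact subinterval of $(0,1)$, and so would $f$. Hence $1$ and $\sigma(t - \theta)$ are independent. The coefficients then converge along the subsequence, and $f$ has the form (\ref{eq:neuron}).

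Now suppose that $|\theta_k| \to \infty$. Since the steps tend to zero, every real $h$ is a limit of differences $\theta_l - \theta_k$ with $k, l \to \infty$. Take $b < 1$ such that $f$ is not constant on $[0,b]$. The observation gives
$$f(t+h) = \alpha(h) + \beta(h) f(t), \qquad 0 \le t \le b, \quad 0 \le h < 1-b.$$
Evaluating at two points where $f$ takes different values, we see that $\alpha$ and $\beta$ are continuous and $\beta(0) = 1$. Fix a small $h_0$ with $\int_0^{h_0} \beta \ne 0$. Integration over $h \in [0,h_0]$ shows that $f \in C^1[0,b]$ and
$$f'(t) \int_0^{h_0} \beta = f(t+h_0) - f(t) = \alpha(h_0) + (\beta(h_0) - 1) f(t).$$
Thus $f$ has one of the last two forms on $[0,b]$, and we let $b \to 1$.

(b) The set $\mathcal{L}$ in question is Borel. If it is not meagre, it is comeagre in an open ball $U$. Choose a polynomial $f_0 \in U$ of degree at least $2$. The functions $1$, $f_0(t)$, $f_0(t + 1/4)$ are independent on $[0, 3/4]$. Hence there is $\varepsilon > 0$ such that two neurons within $2\varepsilon$ of $f_0$ in $L^2$ never have thresholds differing by exactly $1/4$.

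The closed sets $\{ f : \| f - N_{p_k(f)} \|_2 \le \varepsilon \text{ for all } k \ge K \}$ cover $\mathcal{L}$. By Baire's theorem, one of them contains an open ball $U' \subset U$ lying within $\varepsilon$ of $f_0$. Since $U'$ is connected,
$$|\theta_k(f) - \theta_k(g)| \le 1/4, \qquad f, g \in U', \quad k \ge K.$$
Fix $g \in U' \cap \mathcal{L}$ which is constant on no interval; this is a generic property. Let $f \in U' \cap \mathcal{L}$. Passing to a subsequence and using the observation, we get $f(t) = \alpha + \beta g(t+h)$ on $[1/4, 3/4]$ for some $\alpha, \beta$ and $|h| \le 1/4$. Such functions form a countable union of compact subsets of $C[1/4, 3/4]$, and restriction to $[1/4,3/4]$ is a continuous open map. Therefore $U' \cap \mathcal{L}$ is meagre, a contradiction.
\end{proof}

\begin{remark}
Let $\sigma \in C^2$. Along the gradient flow of $\frac12 \| f - N_p \|_2^2$ the loss decreases and the threshold moves continuously. So, unless $f$ is one of the functions listed in (a), the loss stays bounded away from zero, whatever the initial point. Part (b) applies to gradient descent from a fixed initial point with any prescribed step sizes, with or without momentum. It also applies to (\ref{eq:sgd}) when the initial point and the samples are fixed in advance.
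\end{remark}

\begin{remark}
The idea of using steps of SGD to write to a memory, and flat parts of the activation function to protect it, comes from \cite{AbbeSandon, Abbe}. An infinite hierarchy of stages, each losing a set of small measure, appears in \cite{Yarotsky2}. We also use the classical device, going back to Lusin, of prescribing the derivative of a uniformly small function outside a small set (see \cite{Alberti}). The main new ingredients are the control of the threshold in Lemmas \ref{lem:poly} and \ref{lem:choice}, and the use of the coefficient $c_1$ to measure the target.
\end{remark}

\section{Inductive construction of the trainable sigmoidal function}

Put $z = -\theta$, $c = (c_0, c_1)$, and
$$x_k := t_k + z_k, \qquad r_k := f(t_k) - c_0(k) - c_1(k) \sigma(x_k), \qquad R_k := \eta \, c_1(k) \, r_k.$$
Then (\ref{eq:sgd}) becomes
\begin{equation} \label{eq:update}
c(k+1) = c(k) + \eta r_k \bigl( 1, \sigma(x_k) \bigr), \qquad z_{k+1} = z_k + R_k \sigma'(x_k).
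\end{equation}
Given the past, $x_k$ is uniformly distributed on the \emph{window} $[z_k, z_k + 1]$. If $0 \le \sigma \le 1$ and $\eta \le 1/2$, one step increases $|c|^2$ by at most $2\eta r_k (f(t_k) - r_k) + \eta r_k^2 \le \|f\|^2$. Hence
\begin{equation} \label{eq:cbound}
|c(k)|^2 \le 1 + k \|f\|^2.
\end{equation}

The plan is as follows. Outside a small set, the graph of $\sigma$ consists of flats and of very low, very steep ramps. While $x_k$ falls on flats, the window stands still and $c$ performs a linear regression. When $x_k$ falls on a ramp, the window jumps far away, and its new position records $|R_k|$. The shape of $\sigma$ near that position may therefore depend on everything recorded so far. We cannot make the window land exactly on a stored shape. Instead, we make its position nearly uniform modulo $2$ and repeat each operation many times.

\textbf{Step 1.} \textit{The schedule.}

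Let $n_0$ be a large power of $2$, depending on $S$, $\lambda$ and $\delta$. The construction has \emph{stages} $j = 0, 1, 2, \ldots$. The stages $j \ge 1$ are grouped into consecutive \emph{epochs}, labelled $n = n_0, 2n_0, 4n_0, \ldots$. Epoch $n$ consists of one \emph{test block} for each pair $1 \le i < i' \le n$, followed by one \emph{display block}. Each block has $n^3$ stages.

Let $n(j)$ be the epoch of stage $j$, and put $n(0) := n_0$. When stage $j$ is discussed, $n$ means $n(j)$. Note that epoch $n$ has at most $n^5$ stages and that $j + 1 \le n^6$.

We divide the line into the \emph{cells} $Q_l := [2l - 1/2, 2l + 3/2)$, $l \in \mathbb{Z}$. Integers $1 \le T_0 < T_1 < \cdots$ will be chosen below. The cell $Q_l$ belongs to stage $j$ if $T_{j-1} < |l| \le T_j$, where $T_{-1} := -1$.

\textbf{Step 2.} \textit{The gates and the step function $s$.}

In each cell we define a step function $s$ and finitely many disjoint intervals, called \emph{gates}, on each of which $s$ is constant.

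Take $T_0$ so large that $S \le \lambda/2$ to the left of the cells of stage $0$ and $S \ge 1 - \lambda/2$ to their right. On these cells let $s$ be a step function with values in $[\lambda/4, 1 - \lambda/4]$ and $|s - S| \le \lambda/2$. Partition these cells entirely into gates.

Let $j \ge 1$. Step 3, applied to stage $j-1$, declares each cell $Q_l$ of stage $j$ either \emph{idle} or \emph{working}. It gives every working cell a \emph{parent}, which is a gate of stage $j-1$, and a \emph{reading} $q > 0$. Put $b := 2/n$ if $l < 0$ and $b := 1 - 2/n$ if $l > 0$. An idle cell is a single gate, on which $s := b$.

In a working cell we use the coordinate $x - 2l \in [-1/2, 3/2)$. The cell has two \emph{outer gates}, $[-1/2, -n^{-2})$ and $(1 + n^{-2}, 3/2)$, and one \emph{inner gate}, namely
$$[1/2, \, 1/2 + n^{-22}) \text{ in a test block}, \qquad [1/2, \, 1/2 + n^{-43}) \text{ in a display block}.$$
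The points $1/n, \ldots, (n-1)/n$ cut the cell into left-closed intervals $J_1, \ldots, J_n$. We put
\begin{equation} \label{eq:s}
s := b + n^{-7} u,
\end{equation}
except on the inner gate in a test block, where we add $1/n$ to this value. The \emph{shape} $u$ is constant on each $J_i$. In the test block $(i,i')$ it is $u := 1_{J_i} - 1_{J_{i'}}$.

To define the shape of a display cell, form the chain consisting of this cell, the cell containing its parent, and so on, as far as possible. For $i < i'$, look for a cell of the chain whose parent is an inner gate in the block $(i,i')$ of the current epoch. If there are such cells, let $q$ be the reading of the earliest one and put
\begin{equation} \label{eq:d}
d_{ii'} = d_{i'i} := (n^{-13} q)^{1/2}.
\end{equation}
All remaining entries of the $n \times n$ matrix $(d_{ii'})$ are zero. Choose a largest entry $d_{i_1 i_2}$ and let $u := d_{i_1 i} / d_{i_1 i_2}$ on $J_i$. If the matrix is zero, let $u := 1_{J_1}$.

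In all cases $|u| \le 1$, and $u$ takes two values differing by at least $1$.

\textbf{Step 3.} \textit{Flats, ramps and the cells of the next stage.}

Let $\Gamma_1, \ldots, \Gamma_H$ be all the gates of stage $j$. We use two large integers $M \ge 4$ and $V \ge \max \{ 2T_j + 5, 2/\eta_0 \}$, which depend on $j$ and are fixed in Step 5. Put $v_\nu := V M^{2\nu}$.

In the interiors of the cells of stage $j$ we choose finitely many pairwise disjoint nondegenerate closed intervals, called \emph{pieces}. They are of two kinds.
\begin{itemize}
\item A \emph{flat} lies outside the gates, and $s$ is constant on it. There we put $\sigma := s$. The flats are chosen before $M$ and $V$.
\item A \emph{ramp} lies inside some $\Gamma_\nu$ and has length $n^{-9}/v_\nu$. There $\sigma$ increases linearly from $s$ to $s + n^{-9}$, so that $\sigma' = v_\nu$.
\end{itemize}
For large $V$ this can be done so that the uncovered part $E_j$ of the cells of stage $j$ satisfies
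\begin{equation} \label{eq:E}
|E_j| \le n^{-56}.
\end{equation}

Put $T_{j+1} := v_H M$. The cells with $T_j < |l| \le VM$ are idle. A cell with $v_\nu / M < |l| \le v_\nu M$ is working, with parent $\Gamma_\nu$ and reading $q := 2|l| / v_\nu$.

Suppose that $x_k$ lies on a ramp in $\Gamma_\nu$. By (\ref{eq:update}), every cell $Q_l$ which meets the next window satisfies $|2l - v_\nu R_k| \le 2T_j + 5$. This has two consequences.
\begin{enumerate}
\item[(J1)] If $|R_k| \ge 4/M$, every such cell belongs to a stage later than $j$.
\item[(J2)] If $4/M \le |R_k| \le M$, every such cell is a working cell of stage $j+1$, its parent is $\Gamma_\nu$, and its reading differs from $|R_k|$ by at most $1$.
\end{enumerate}

\textbf{Step 4.} \textit{The iterates as polynomials in the initial threshold.}

Write $\zeta := z_0 \in [-1,0]$. The point of the next lemma is that its bounds do not depend on $f$.

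\begin{lemma} \label{lem:poly}
Fix $f$, $\eta \in [\eta_0, 1/2]$, the points $t_i$, and the pieces on which $x_0, \ldots, x_{k-1}$ lie. Then $c_0(k)$, $c_1(k)$ and $z_k$ are given by polynomials in $\zeta$ of degree at most $3^k$. The polynomial $z_k$, and for $k \ge 1$ also $c_1(k)$, is nonconstant and has a leading coefficient of modulus at least $2^{-3^k}$.
\end{lemma}

\begin{proof}
The case $k = 0$ is trivial. Let $\alpha = \deg c_1$ and $\beta = \deg z$. Let $\gamma_1$ and $\gamma$ be the leading coefficients of $c_1$ and $z$, and let $\gamma_0$ be the coefficient of $\zeta^\alpha$ in $c_0$. For $k \ge 1$ we prove the lemma by induction, together with the relations $\deg c_0 \le \alpha$ and $\gamma_0 \gamma_1 \le 0$. Note that $\eta v^2 \ge 2$ for the slope $v$ of any ramp.

Stage $0$ has no flats, so $x_0$ lies on a ramp. After this step $\deg c_0 = 1$, $\alpha = 2$, $\beta = 1$, $\gamma_1 = -\eta v^2$ and $\gamma = 1 - \eta v^2$. Thus all the claims hold for $k = 1$.

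A step on a flat of height $s \in [0,1]$ does not change $z$. It replaces $(\gamma_0, \gamma_1)$ by
$$\bigl( (1 - \eta) \gamma_0 - \eta s \gamma_1, \ (1 - \eta s^2) \gamma_1 - \eta s \gamma_0 \bigr).$$
The sign relation is preserved, and the new $|\gamma_1|$ is at least half of the old one.

In a step on a ramp, $\sigma(x_k) = v z_k + \mathrm{const}$. So $r_k$ has degree $\alpha + \beta$ and leading coefficient $-v \gamma_1 \gamma$. The new $c_0$, $c_1$, $z$ have degrees $\alpha + \beta$, $\alpha + 2\beta$, $2\alpha + \beta$, and the new $\gamma_0$, $\gamma_1$, $\gamma$ are $0$, $-\eta v^2 \gamma_1 \gamma^2$, $-\eta v^2 \gamma_1^2 \gamma$.
\end{proof}

We need three facts about a real polynomial $P$ of degree $d$, where $1 \le d \le D$. Let $Y$ be an interval. If the leading coefficient of $P$ is $\gamma$, factoring $P - y$ for some $y \in Y$ gives
\begin{equation} \label{eq:sublevel}
|\{ \zeta \in \mathbb{R} : P(\zeta) \in Y \}| \le 2d \, (|Y| / |\gamma|)^{1/d}.
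\end{equation}
Let $P$ have oscillation $\Omega$ on an interval $I$. The Remez inequality (see \cite[Section 5.1]{BE}) says that $\sup_I |P| \le (4|I|/|E|)^D \sup_E |P|$ for measurable $E \subset I$. Applied to $P$ minus the midpoint of $Y$, it gives
\begin{equation} \label{eq:remez}
|\{ \zeta \in I : P(\zeta) \in Y \}| \le 4 \, (|Y| / \Omega)^{1/D} |I|.
\end{equation}
Finally, for every measurable $U \subset [-1,1)$,
\begin{equation} \label{eq:equi}
|\{ \zeta \in I : P(\zeta) \in U + 2\mathbb{Z} \}| \le \Bigl( \tfrac12 |U| + 8D \, (2/\Omega)^{1/D} \Bigr) |I|.
\end{equation}
To see this, split $I$ into at most $2D$ intervals on which $P$ and $P'$ are monotone. The image under $P$ of Lebesgue measure on one of them has a monotone density. Cut its support into periods of length $2$, starting from the end where the density is largest. On each period but the first, the density is at most half the mass of the preceding period. The mass of the first period is bounded by (\ref{eq:remez}). Summation gives (\ref{eq:equi}).

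\textbf{Step 5.} \textit{Choosing $M$ and $V$.}

Call a piece \emph{old} if it is a flat of stage at most $j$ or a ramp of stage less than $j$. Let $A_j$ be the event that, for some $m < n^{50}$, the points $x_0, \ldots, x_{m-1}$ lie on old pieces and $x_m$ lies on a ramp of stage $j$. This $m$ is unique, and we denote it by $m_j$. On $A_j$, the \emph{itinerary} lists, for each $k \le m_j$, the piece containing $x_k$ and whether $z_k$ is within $n^{-2}$ of $2\mathbb{Z}$. These objects, as well as $R_{m_j}$ and $z_{m_j+1}$, involve only pieces which are already defined.

\begin{lemma} \label{lem:choice}
The numbers $M$ and $V$ can be chosen so that the following holds for all $f \in C[0,1]$ and $\eta \in [\eta_0, 1/2]$.
\begin{enumerate}
\item[(a)] $\PP(A_j \cap \{ |R_{m_j}| < 4/M \}) \le n^{-6}$.
\item[(b)] If $\|f\| \le n$, then $|R_{m_j}| \le M$ on $A_j$, and
$$\PP \bigl( F \cap \{ z_{m_j+1} \in U + 2\mathbb{Z} \} \bigr) \le \tfrac12 |U| \, \PP(F) + n^{-6}$$
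for every measurable $U \subset [-1,1)$ and every event $F \subset A_j$ determined by the itinerary.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to prove the estimates when the points $t_k$ are fixed and only $\zeta$ is random. Put $\varepsilon := n^{-6}/3$, $h := n^{-9}$ and $D := 3^{n^{50}}$. Below, the constants $K$, $\kappa$, $\mu$ do not depend on $f$, $\eta$, the $t_k$, $M$ or $V$. The symbol $o(1)$ refers to $V \to \infty$ and is uniform in $f$, $\eta$, the $t_k$ and $M$.

Consider those $\zeta$ for which, with some $m < n^{50}$, the points $x_0, \ldots, x_{m-1}$ lie on old pieces and $x_m$ lies in a gate of stage $j$. This set contains $A_j$ and does not depend on $M$ or $V$. There are finitely many old pieces and gates. So, by Lemma \ref{lem:poly}, the set is a disjoint union of a bounded number of intervals, on each of which $m$, the old pieces, the gate and the truth of each condition $\operatorname{dist}(z_k, 2\mathbb{Z}) \le n^{-2}$, $k \le m$, are constant.

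Write $c = c(m)$, and let $s$ be the value of the step function on the gate. By Lemma \ref{lem:poly} and (\ref{eq:sublevel}), there is $\kappa \in (0,1)$ such that $|c_1| \ge \kappa$ outside a set of measure $\varepsilon$ (if $m = 0$, then $c_1 = 1$). We discard the points where $|c_1| < \kappa$. The rest splits into at most $K$ intervals on which the polynomial $z_m$ and the rational function
$$W := \frac{f(t_m) - c_0}{c_1} - s$$
are monotone.

In each of these intervals, the condition that $x_m$ lies on a given ramp defines a subinterval. By (\ref{eq:sublevel}), its length is $o(1)$. All but at most $2K$ of the nonempty subintervals are mapped by $x_m$ onto a whole ramp. We call those \emph{full} and discard the others. On a full interval the itinerary is constant, $\rho := \sigma(x_m) - s$ is a polynomial of degree at most $D$ with range $[0,h]$, and
\begin{equation} \label{eq:R}
R_m = \eta c_1^2 (W - \rho) = \eta c_1 \bigl( f(t_m) - c_0 - c_1 s \bigr) - \eta c_1^2 \rho.
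\end{equation}

(a) Choose $\mu \in (0,1)$ with $4 (3\mu)^{1/D} \le \varepsilon$. Let $\widehat W$ be $W$ truncated to $[-h, 2h]$. By monotonicity, $\widehat W$ has oscillation greater than $\mu h$ on at most $3K/\mu$ full intervals, whose total length is $o(1)$. On any other full interval $I$, the inequality $|W - \rho| \le \mu h$ forces $W = \widehat W$, and so confines $\rho$ to an interval of length $3 \mu h$. By (\ref{eq:remez}), this happens on a set of measure at most $\varepsilon |I|$. Hence
$$|R_m| \ge \eta_0 \kappa^2 \mu h$$
on $A_j$, outside a set of measure $2\varepsilon + o(1)$. We now fix $M \ge 4 / (\eta_0 \kappa^2 \mu h)$. By (\ref{eq:cbound}), we can also arrange that $|R_m| \le M$ whenever $\|f\| \le n$. Then (a) holds for large $V$.

(b) If $\|f\| \le n$, the polynomials $c_0$, $c_1$ and $z_m$ have uniformly bounded coefficients. Their oscillations on a full interval $I$ are therefore $o(1)$. By (\ref{eq:R}), the oscillation of $R_m$ on $I$ is at least $\eta_0 \kappa^2 h - o(1)$. Thus $z_{m+1} = z_m + v_\nu R_m$ is a polynomial of degree at most $D$ whose oscillation on $I$ tends to infinity with $V$, uniformly. Apply (\ref{eq:equi}), sum over the full intervals contained in $F$, and add the discarded measure $\varepsilon + o(1)$. This proves (b) for large $V$.
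\end{proof}

With such $M$ and $V$, stage $j$ is complete and the induction continues.

\textbf{Step 6.} \textit{Construction of $\sigma$ between the pieces.}

Let $(x', x'')$ be the gap between two consecutive pieces, and let $n$ be the smaller of their epochs. By (\ref{eq:E}), $x'' - x' \le 2n^{-56}$. Using a smooth transition function, we extend $\sigma$ across the gap so that it is $C^\infty$ and stays within $2n^{-9}$ of the interval with endpoints $s(x')$ and $s(x'')$.

In the cells of a stage $j \ge 1$, the values of $s$ on the negative half-line, and those of $1 - s$ on the positive half-line, lie in $[1/(2n), 4/n]$. Hence $\sigma$ is sigmoidal, and for large $n_0$ we have $0 \le \sigma \le 1$ and $|s - S| \le \lambda/2$ everywhere. Since $S$ is uniformly continuous, we also have $|\sigma - S| \le \lambda$ for large $n_0$. This completes the construction of $\sigma$.

\section{The behaviour of the numbers $c_0$, $c_1$ and $\theta$ during training}

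We now prove (\ref{eq:main}). Fix $B \ge 1$, a continuous $f$ with $\|f\| \le B$, and $\eta \in [\eta_0, 1/2]$. The constants in $O(\cdot)$ may depend on $B$ and on the construction, but not otherwise on $f$ or $\eta$.

\textbf{Step 1.} \textit{Linear regression in a fixed window.}

The following lemma is a version of the standard bias--variance estimate for least squares (see, e.g., \cite{Jain}).

\begin{lemma} \label{lem:lms}
Let $w \colon [0,1] \to [0,1]$ be measurable with $\Var w > 0$, and let $g = (1, w)^{\top}$. Let $c^*$ minimize $\| f - c \cdot g \|_2$, and put $\Xi := \| f - c^* \cdot g \|$. Then $|c^*|^2 \le 2B^2 / \Var w$. For a fixed initial value, the iteration
$$\tilde c(i+1) = \tilde c(i) + \eta \bigl( f(t_i) - \tilde c(i) \cdot g(t_i) \bigr) g(t_i)$$
satisfies
$$\EE |\tilde c(i) - c^*|^2 \le 2 e^{-i \eta \Var w / 2} |\tilde c(0) - c^*|^2 + 2 \Xi^2.$$
\end{lemma}

\begin{proof}
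The matrix $X = \int_0^1 g g^{\top}$ has determinant $\Var w$ and trace at most $2$. So its least eigenvalue is at least $\Var w / 2$, which gives the bound for $c^*$.

Put $\xi = f - c^* \cdot g$ and $A = I - \eta g g^{\top}$. Then $\int_0^1 \xi g = 0$, and $\int_0^1 A^2 \preceq I - \eta X$ because $\eta |g|^2 \le 1$. The error $e_i = \tilde c(i) - c^*$ satisfies $e_{i+1} = A(t_i) e_i + \eta \xi(t_i) g(t_i)$. Write $e_i = e_i' + e_i''$, where $e'_{i+1} = A(t_i) e'_i$ and $e_0'' = 0$. Then $\EE |e_i'|^2 \le (1 - \eta \Var w / 2)^i |e_0|^2$ and $\EE e_i'' = 0$. The covariance matrices $\Sigma_i$ of $e_i''$ satisfy
$$\Sigma_{i+1} = \int_0^1 A \Sigma_i A + \eta^2 \int_0^1 \xi^2 g g^{\top}.$$
If $\Sigma_i \preceq \eta \Xi^2 I$, then $\Sigma_{i+1} \preceq \eta \Xi^2 (I - \eta X) + \eta^2 \Xi^2 X = \eta \Xi^2 I$. Hence $\EE |e_i''|^2 \le \Xi^2$ for all $i$.
\end{proof}

A window is called \emph{aligned} if $z = 2l + \phi$, where $Q_l$ is a working cell of epoch $n$ and $|\phi| \le n^{-2}$. Such a window contains the inner gate of $Q_l$ and meets no other gate. We associate with it the functions
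$$u_\phi(t) := u(t + \phi), \qquad w := b + n^{-7} u_\phi,$$
and the corresponding $c^*$ and $\Xi$. As long as the points $x_k$ fall on flats of this window, $c(k)$ follows the iteration of Lemma \ref{lem:lms}.

The intervals $(J_i - \phi) \cap [0,1]$ have lengths between $1/(2n)$ and $2/n$. Hence $\Var w \ge n^{-15}/4$ and $|c^*| = O(n^8)$. Consequently,
\begin{equation} \label{eq:lms}
\EE |\tilde c(i) - c^*|^2 \le 2 \Xi^2 + O(n^{-2}) \qquad \text{if } i \ge n^{16} \text{ and } |\tilde c(0)| \le 2B n^{25}.
\end{equation}
By (\ref{eq:cbound}), the last condition holds for $\tilde c(0) = c(k)$ whenever $k \le 2n^{50}$.

Let $f_i$ be the mean value of $f$ on $[(i-1)/n, i/n]$. In the test block $(i,i')$ the functions $u_\phi$ and $u_0$ differ on a set of measure at most $4n^{-2}$. For an aligned window in this block we therefore have
\begin{equation} \label{eq:beta}
\beta := n^{-7} c_1^* = \frac{\Cov(f, u_\phi)}{\Var u_\phi} = \frac{(f_i - f_{i'})/n + O(n^{-2})}{2/n + O(n^{-2})} = \frac{f_i - f_{i'}}{2} + O(1/n).
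\end{equation}
In particular, $\beta = O(1)$ and $\Xi = O(1)$ there.

\textbf{Step 2.} \textit{The window passes through the stages.}

The \emph{stage of a window} is the least stage of the cells it meets. A window of stage $j$ meets only cells of stage $j$ and possibly an idle cell of stage $j+1$. It either contains a whole inner gate, or at least a quarter of it is covered by other gates. So gates cover a part of it of measure at least $n^{-43}$.

Let $a_j \le \infty$ be the first time at which the window has stage $j$. If $a_j < \infty$, let $\tau_j$ be the least $i \ge 0$ for which $z_{a_j} + t_{a_j + i}$ lies in a gate. Given the past at time $a_j$, the variable $\tau_j$ is geometric, and its parameter is the measure of the gates in the window.

Let $G_1$ be the event that none of the following occurs for any $j \ge 0$:
\begin{enumerate}
\item $x_k \in E_j$ for some $k < n^{50}$;
\item $A_j$ holds and $|R_{m_j}| < 4/M$, where $M$ is the number chosen at stage $j$;
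\item $a_j < \infty$ and $\tau_j \ge n^{44}$.
\end{enumerate}
By (\ref{eq:E}), Lemma \ref{lem:choice}(a) and the geometric law, these events have probabilities at most $n^{-6}$, $n^{-6}$ and $e^{-n}$. Summing over the stages, we get $\PP(G_1) \ge 1 - \delta/2$ if $n_0$ is large. This choice of $n_0$ does not depend on $B$.

On $G_1$, time splits into \emph{visits} $[a_j, a_j + \tau_j]$ of strictly increasing stages. During a visit the window is fixed, and the visit of stage $j$ ends before time $n^{50}$. Indeed, suppose that $a_j \le j n^{44}$ and that all earlier points $x_k$ lie on pieces of stages less than $j$; this is true for $j = 0$. By the exclusion of (3), $m := a_j + \tau_j < (j+1) n^{44} \le n^{50}$. By the exclusion of (1), the points $x_k$ with $a_j \le k < m$ lie on flats of stage $j$, and $x_m$ lies on a ramp of a stage $j' \in \{ j, j+1 \}$. Thus $A_{j'}$ holds with $m_{j'} = m$. By the exclusion of (2) and by (J1), the next window has stage greater than $j'$, and the induction continues.

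Some stages may be skipped at first. However, only finitely many stages have $n < B$, and by (\ref{eq:cbound}) the jumps from their ramps are bounded in terms of $B$. To all later jumps (J2) applies, by Lemma \ref{lem:choice}(b). Hence there is an epoch $n_1 \ge 2B$, depending only on $B$, with the following property. On $G_1$, every stage $j$ with $n \ge n_1/2$ is visited, its window is produced by (J2), the event $A_j$ holds, and $a_{j+1} = m_j + 1$.

\textbf{Step 3.} \textit{Definition of the event $G$.}

Call a visit aligned if its window is aligned. Let $G \subset G_1$ be the event that, in every epoch $n \ge n_1$,
\begin{enumerate}
\item[(i)] every block contains an aligned visit;
\item[(ii)] every non-aligned visit lasts at most $n^{23}$ steps and ends in an outer gate;
\item[(iii)] every aligned test visit lasts at most $n^{23}$ steps, and $|c(m_j) - c^*| \le n^4$ at its end;
\item[(iv)] every aligned display visit lasts at least $n^{37}$ steps.
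\end{enumerate}
We claim that the probability that $G_1$ holds and one of these conditions fails in epoch $n$ is $O(1/n)$. After increasing $n_1$, this gives $\PP(G) \ge 1 - \delta$.

For (i), consider a block with first stage $j_0$. For $j_0 - 1 \le j < j_0 + n^3$, let $F_j$ be the event that $A_{j_0-1}, \ldots, A_j$ hold, $m_{j_0-1} < \cdots < m_j$, and none of the numbers $z_{m_i+1}$ with $j_0 - 1 \le i < j$ is within $n^{-2}$ of $2\mathbb{Z}$. This event is determined by the itinerary on $A_j$. By Lemma \ref{lem:choice}(b),
$$\PP(F_{j+1}) \le (1 - n^{-2}) \PP(F_j) + O(n^{-6}).$$
So the last of these events has probability at most $e^{-n} + O(n^{-4})$. It contains the event that $G_1$ holds and the block has no aligned visit. The epoch has at most $n^2$ blocks, so (i) is settled.

For the other conditions, it suffices to bound the probability of failure at one stage by $O(n^{-6})$. By Lemma \ref{lem:choice}(b) for stage $j-1$, the event that $G_1$ holds and
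$$n^{-2} < \operatorname{dist}(z_{a_j}, 2\mathbb{Z}) < n^{-2} + n^{-6}$$
has probability $O(n^{-6})$. In any other non-aligned window lying in working cells of stage $j$, the outer gates have measure at least $n^{-6}$ and the inner gates at most $n^{-22}$. There (ii) fails with conditional probability at most $n^{-16} + e^{-n}$.

For (iii), condition on the past at a time $a_j < n^{50}$ at which the window is an aligned test window. Run the iteration $\tilde c$ from $c(a_j)$ with the samples $t_{a_j + i}$. On $G_1$ we have $c(m_j) = \tilde c(\tau_j)$. The probability that $\tau_j \notin [n^{16}, n^{23})$ is at most $n^{-6} + e^{-n}$. Let $i$ lie in this range. The sample $t_{a_j + i}$ is independent of $\tilde c(i)$, so (\ref{eq:lms}) and Chebyshev's inequality give
$$\PP \bigl( \tau_j = i, \ |\tilde c(i) - c^*| > n^4 \bigr) \le n^{-22} \cdot O(n^{-8}).$$
The sum over these $i$ is $O(n^{-7})$.

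Finally, (iv) fails with conditional probability at most $n^{37} n^{-43} = n^{-6}$. The claim is proved.

\textbf{Step 4.} \textit{The tests measure $f$.}

Suppose that $G$ holds, and consider an aligned visit in the test block $(i,i')$ of an epoch $n \ge n_1$. It ends at a time $m$ on a ramp of the inner gate, where $\sigma(x_m) = w(t_m) + 1/n + O(n^{-9})$. By (iii) and (\ref{eq:beta}),
$$c_1(m) = n^7 \beta + O(n^4), \qquad r_m = -n^6 \beta + O(n^4).$$
Thus $|R_m| = \eta n^{13} \beta^2 + O(n^{11})$. By (J2), each cell which meets the next window has a reading $q$ with $n^{-13} q = \eta \beta^2 + O(n^{-2})$.

Now consider an aligned display visit of this epoch. By (J2), the chain of its cell retraces the gates in which the preceding visits of the epoch ended. By (i) and (ii), these include an inner gate from each test block, and inner gates come only from aligned visits. So the numbers (\ref{eq:d}) satisfy
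$$d_{ii'} = \tfrac12 \sqrt{\eta} \, |f_i - f_{i'}| + O(1/n) \qquad \text{for all } i, i'.$$
Since $d_{i_1 i_2}$ is a largest entry, $f_{i_1}$ is within $O(1/n)$ of the least or of the greatest of the $f_i$. Therefore, with one sign for all $i$,
\begin{equation} \label{eq:fit}
f_i = f_{i_1} \pm \frac{2 d_{i_1 i}}{\sqrt{\eta}} + O(1/n) = f_{i_1} \pm \frac{2 d_{i_1 i_2}}{\sqrt{\eta}} \, u|_{J_i} + O(1/n).
\end{equation}

\textbf{Step 5.} \textit{The displayed shape approximates $f$.}

We stay in the same display visit. Let $\bar f$ be obtained by averaging $f$ over each of the intervals $(J_i - \phi) \cap [0,1]$. Then $\| f - \bar f \| \le \omega_f(2/n)$, and the values of $\bar f$ are $f_i + O(1/n)$. The functions $f$ and $\bar f$ have the same orthogonal projection $c^* \cdot g$ onto the span of $1$ and $u_\phi$. By (\ref{eq:fit}), $\| \bar f - c^* \cdot g \|_2 = O(1/n)$. This difference is constant on intervals of length at least $1/(2n)$, so its uniform norm is $O(n^{-1/2})$. Hence
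\begin{equation} \label{eq:Xi}
\Xi \le \omega_f(2/n) + O(n^{-1/2}).
\end{equation}

In a display cell, (\ref{eq:s}) holds everywhere. By Steps 3 and 6 of Section 3, for each $t \in [0,1]$ the number $\sigma(t + z)$ is within $2n^{-9}$ of a convex combination of values $w(t')$ with $t' \in [0,1]$ and $|t' - t| \le 1/n$. Since $|c^*| = O(n^8)$, the neuron with this window and any coefficients $c$ satisfies
\begin{equation} \label{eq:error}
\| f - N_p \| \le \Xi + \omega_f(1/n) + 2 |c - c^*| + O(1/n).
\end{equation}

\textbf{Step 6.} \textit{The error at a given time.}

It suffices to prove (\ref{eq:main}) for $k$ large in terms of $B$. Put
$$L := \lfloor k^{4/5} \rfloor, \qquad \Delta := \omega_f(k^{-1/50}) + k^{-1/100}.$$
On $G$, epoch $n$ ends before time $n^{50}$. By (i) and (iv), an epoch $n > n_1$ does not begin before time $(n/2)^{37}$. So every time in $[k - 2L, k]$ belongs to an epoch $n > n_1$ with
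\begin{equation} \label{eq:range}
(k/2)^{1/50} \le n \le 2 k^{1/37}.
\end{equation}
By (ii) and (iii), the number of times up to $k$ which do not belong to aligned display visits is at most
$$n_1^{50} + \sum_{\text{epochs } n \le 2k^{1/37}} n^{28} = O(k^{28/37}) < L.$$
Hence, on $G$, some time in $[k - 2L, k - L]$ belongs to an aligned display visit.

Let $Z$ be the event that, for some $i \in [k - 2L, k)$, the point $x_i$ lies in the inner gate of a display cell of an epoch $n \ge (k/2)^{1/50}$. A window meets at most one inner gate, so
$$\PP(Z) \le 2L \, (k/2)^{-43/50} = O(k^{-3/50}).$$
On $G \setminus Z$, the visit found above contains all the times from $k - L$ to $k$.

Let $F$ be the event that the window at time $k - L$ is an aligned display window whose epoch satisfies (\ref{eq:range}) and for which (\ref{eq:Xi}) holds. Then $G \setminus Z \subset F$, and $F$ is determined by $z_{k-L}$. On $F$ we have $\Xi = O(\Delta)$, $L \ge n^{16}$ and $k \le 2n^{50}$. Run the iteration $\tilde c$ for this window from $c(k - L)$, with the samples $t_{k-L}, \ldots, t_{k-1}$. Applying (\ref{eq:lms}) conditionally on the past at time $k - L$, we obtain
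$$\EE \bigl[ |\tilde c(L) - c^*| \, 1_F \bigr] = O(\Delta).$$
On $G \setminus Z$ we have $c(k) = \tilde c(L)$ and $z_k = z_{k-L}$. So (\ref{eq:error}) gives
$$\EE \Bigl[ \min \{ 1, \| f - N_{p(k)} \| \} \, 1_G \Bigr] \le \PP(Z) + O(\Delta) = O(\Delta).$$
This completes the proof of Theorem \ref{thm:main}. \qed

\begin{remark}
Theorem \ref{thm:main} concerns exact arithmetic and is not a practical method. For H\"older targets the number of steps is polynomial in the inverse accuracy, but the slopes of $\sigma$ and the thresholds are extremely large. We made no attempt to optimize the exponents. Note also that the threshold never stops jumping, and we do not claim convergence along individual trajectories. We do not know whether convergence in probability for every $f$ can be achieved with $\delta = 0$.
\end{remark}

\end{document}
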